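# Two labelled examples per task suffice for disentanglement with sparse and shared features

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for disentanglement from sparse supervised tasks assume that every task is known completely, whereas meta-learning sees only a few labels from each. We show that two labelled examples per task are enough. The mixing and the task heads may be nonlinear, the labels noisy, and the factors dependent and unknown in number. The learned encoder may have any width and need not be invertible. Under task diversity assumptions, we determine for every distribution of task supports how many examples per task identifiability requires: two suffice, or only unlimited data suffices, or nothing does. For unlimited data, we prove that a sparsity penalty combined with an entropy penalty recovers the factors, for an explicit range of weights. For smooth tasks, we also estimate the local factor directions from $N$ two-example tasks at rate $N^{-1/2+\varepsilon}$.

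## 1 Introduction

How much supervision is needed to recover the factors of variation behind high dimensional data? Unlabelled observations alone do not determine them [4]. A collection of supervised tasks can, provided that each task depends on a subset of the factors [1, 2, 3]. Fumero et al. [1] proposed two principles for this setting:

- *Sparse sufficiency*: each task can be solved from a small set of learned features.
- *Minimality*: tasks that need the same information read it from the same features.

Their Proposition 2.1 states that these principles identify independent factors from unlimited data, under a condition on the task supports. Like the guarantees in [2, 3], it uses the whole input–label relation of each task. Their training episodes, by contrast, contain 40 examples. When episodes are short, no individual task can be learned, and its sparsity cannot be tested. It is then unclear whether any number of episodes determines the factors.

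In this work we answer this question. Pairs of examples reveal the linear span of the tasks, and we show that this span determines the latent coordinates. Our contributions are:

- We prove identifiability from **two examples per task**, against smooth encoders of arbitrary width (Proposition 2.1).
- With unlimited examples, we prove that the $\ell_0$ form of the sparsity and entropy regularizer of [1] recovers the factors at any width, under a weaker support condition than theirs (Proposition 2.2).
- We prove that the number two and all our support conditions are **optimal**. In particular, if two examples do not suffice for a support distribution, then no finite number does (Proposition 2.3).
- We give an explicit estimator of the factor directions with a nearly parametric rate (Proposition 2.4).

## 2 Method

Let $\mathcal Z\subseteq\mathbb R^d$ be a product of open intervals. The factors $z\sim\mu$ have a continuous positive density on $\mathcal Z$. We observe $x=g^*(z)$, where $g^*$ is a diffeomorphism onto a manifold $\mathcal X$. Smooth means $C^\infty$, and we identify functions on $\mathcal X$ and $\mathcal Z$ through $g^*$.

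A random task $t$ has a nonempty support $S_t\subseteq[d]$ and a function $f_t$ of $z_{S_t}$, jointly measurable in $(t,z)$. Given $t$, examples $(x,y)$ are i.i.d., with $z\sim\mu$ and $\mathbb E[y\mid z,t]=f_t(z)$. We assume $\mathbb Ey^2<\infty$. The *$n$-example law* is the joint law of $n$ examples from one random task. For $n=\infty$ it determines the law of $f_t$.

Let $\mathcal S$ be the family of supports of positive probability, and $\mathcal F$ the family of its maximal members. The *relevant* factors are $R=\bigcup_{S\in\mathcal S}S$. None of these is known to the learner.

### 2.1 Learning sparse and shared features

An encoder is any smooth map $h:\mathcal X\to\mathbb R^M$, with $M$ finite but unrestricted. For $T\subseteq[M]$, let $L^2(h_T)\subseteq L^2(\mu)$ be the closed subspace of measurable functions of $h_T$.

**Enforcing sufficiency and minimality with two examples.** The two-example law determines the kernel
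$$K(x,x')=\mathbb E[yy'\mid x,x']=\mathbb E_t[f_t(x)f_t(x')].$$
The learner chooses $h$ and a nonempty family $\mathcal T$ of subsets of $[M]$ that its heads may read. Let $\mathcal H(h,\mathcal T)$ be the closure of $\sum_{T\in\mathcal T}L^2(h_T)$, and let $\Delta(\mathcal T)$ be the family of all subsets of members of $\mathcal T$. We consider
$$\min_{M,h,\mathcal T}\ |\Delta(\mathcal T)|\quad\text{subject to}\quad K(x,\cdot)\in\mathcal H(h,\mathcal T)\ \text{ for a.e. }x.\tag{1}$$

The constraint expresses sufficiency. For labels in $\{0,1\}$, $K(x,\cdot)$ is proportional to the Bayes predictor after one positive example at $x$, and sums of sparse heads must be able to approximate it. The objective counts the sets of features that can be active together. It therefore charges for dense heads and for duplicated features.

**Enforcing sufficiency and minimality with unlimited examples.** Now the learner assigns to each task a set $T_t\subseteq[M]$, as a measurable function of $f_t$. Put $u_j=\mathbb P(j\in T_t)$ and $\bar u=u/\sum_ju_j$. With $H$ the Shannon entropy, we consider
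$$\min_{M,h,(T_t)}\ \alpha\,\mathbb E|T_t|+\beta H(\bar u)\quad\text{subject to}\quad f_t\in L^2(h_{T_t})\ \text{ a.s.}\tag{2}$$
This is the regularizer of [1], with weight magnitudes replaced by indicators of use.

### 2.2 Estimation method

Suppose $\mathcal X$ is open in $\mathbb R^d$, or work in a chart. The input is $N$ independent tasks with two examples each, a point $x$, and an integer $r>\max_{S\in\mathcal S}|S|$. In computing kernels and ranges, we discard singular values below $N^{-1/4}$.

1. By local polynomial regression of $yy'$ on the two inputs, estimate
$$G(x)=\big[\partial_x^a\partial_{x'}^bK(x,x')|_{x'=x}\big]_{|a|,|b|\le r}.$$
2. Let $\Pi$ be the orthogonal projector onto the range of the block $|a|=|b|=1$. Let $I$ be the space of polynomials $\xi\mapsto\sum_{|a|=r}c_a(\Pi\xi)^a$ with $c\in\ker G(x)$.
3. For a $d\times d$ matrix $B$, write $D_Bq(\xi)=\nabla q(\xi)\cdot B\xi$. Compute the linear space $\mathfrak g=\{B: B=\Pi B\Pi,\ D_BI\subseteq I\}$.
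4. Project an independent standard Gaussian matrix onto $\mathfrak g$. Return the eigenlines of its $\operatorname{rank}\Pi$ eigenvalues of largest modulus.

### 2.3 Theoretical analysis

We use one diversity assumption for each objective.

- **(D1)** For each $S\in\mathcal F$, no nonzero element of $L^2(z_S)$ is orthogonal to almost every task with support $S$.
- **(D2)** For each $S\in\mathcal S$ and each encoder $h$, if $\mathbb P(f_t\in L^2(h)\mid S_t=S)>0$, then $L^2(z_S)\subseteq L^2(h)$.

Section 4.1 verifies both for logistic classifiers with random weights. For a family $\mathcal C$ of supports, we say that:

1. $\mathcal C$ *isolates* the factors if, for all distinct $i,l\in R$, some member contains $i$ but not $l$;
2. $\mathcal C$ *distinguishes* the factors if, for all distinct $i,l\in R$, some member contains exactly one of them.

The *active* features are $A=\bigcup_{T\in\mathcal T}T$ in (1), and $A=\{j:u_j>0\}$ in (2). A solution is *disentangled* if there is a bijection $\pi:R\to A$ such that each $h_{\pi(i)}$ is a strictly monotone function of $z_i$ alone, on all of $\mathcal Z$. It is *independent* if its active features are mutually independent and their differentials are linearly independent everywhere.

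**Proposition 2.1 (two examples).** *Assume (D1). Then $(z,\mathcal S)$ minimizes (1). Moreover:*

*(a) If $\mathcal F$ isolates the factors, every minimizer is disentangled.*

*(b) If $\mathcal F$ distinguishes the factors and the relevant factors are independent, every independent minimizer is disentangled.*

For the next result put $p_i=\mathbb P(i\in S_t)$, $k=\mathbb E|S_t|$ and $\bar p=p/k$.

**Proposition 2.2 (unlimited examples).** *Assume (D2), and let $\alpha,\beta>0$ satisfy $\beta H(\bar p)\le\alpha k$. Then $h=z$, $T_t=S_t$ minimizes (2). Statements (a) and (b) hold for (2), with $\mathcal S$ in place of $\mathcal F$.*

**Proposition 2.3 (converse).** *Fix any support distribution with $|R|\ge2$. Suppose that one of the following holds:*

*(i) $n=1$;*

*(ii) $n<\infty$ and $\mathcal F$ does not isolate the factors;*

*(iii) $n=\infty$ and $\mathcal S$ does not isolate the factors.*

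*Then there are two models with this support distribution and the same $n$-example law, whose relevant factors are not related by a permutation and componentwise maps. Both satisfy (D1) and (D2), have binary labels, and have tasks that depend on every factor in their supports. Both can be given independent factors in case (i), and in cases (ii) and (iii) when the family also fails to distinguish the factors.*

**Proposition 2.4 (finitely many tasks).** *Assume (D1) and that $\mathcal F$ isolates the factors. Suppose the labels are bounded and the $f_t$ are smooth, with each derivative bounded on compact sets uniformly in $t$. Fix $\varepsilon\in(0,1/4)$. For every $x$ in an open dense set, the method of Section 2.2, with suitable degree and bandwidth, returns $|R|$ lines with probability tending to one. Up to order, their angles to the gradients $\nabla_xz_i(x)$, $i\in R$, are $O_P(N^{-1/2+\varepsilon})$.*

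**Remarks:** Problems (1) and (2) depend only on the observed law. Two diverse models with the same law thus supply two minimizers of the same problem, so the first two propositions are identifiability statements. Under (D1) and (D2), with $|R|\ge2$, we obtain a complete classification. Here "separates" means "isolates" for general factors and "distinguishes" for independent factors.

| Support distribution | Examples per task needed to identify every model |
|---|---|
| $\mathcal F$ separates | exactly two |
| $\mathcal S$ separates, $\mathcal F$ does not | no finite number suffices, but unlimited data does |
| $\mathcal S$ does not separate | not identifiable |

If no support contains another, for instance if all have the same size, then $\mathcal F=\mathcal S$. Two examples then identify the factors whenever unlimited data does.

**Relation to [1], [2] and [3]:** The support condition of [1], as explained in its appendix, makes every singleton an intersection or a difference of two supports. This implies that $\mathcal S$ distinguishes the factors. Proposition 2.2(b) therefore gives the conclusion of [1] under a weaker support condition, once (D2) is assumed. The statement in [1] has no diversity assumption, but some such assumption is necessary (Section 4.3). The idea of removing duplicated features through entropy is theirs.

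Isolation by $\mathcal S$ is the support condition of Lachapelle et al. [2]. They treat linear heads and a known number of factors, and need only continuity of the encoder. Park et al. [3] treat nonlinear heads on binary factors of known dimension, and point out that spare features defeat sparsity alone. All three works use complete tasks. To our knowledge, Proposition 2.1 is the first guarantee of disentanglement by task sparsity with a bounded number of examples per task.

## 3 Related work

**Learning from many small tasks.** Shared linear representations can be learned from few samples per task [12, 13, 14]. These results concern a subspace or predictive accuracy, and do not single out coordinates. Estimating a covariance by multiplying two labels is standard in this area [12] and in functional data analysis [15]. Ye et al. [16] obtain identifiability from few-shot contexts by a different mechanism, using them as auxiliary variables in a generative model.

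**Disentangled representations.** Identifying blocks of factors and then intersecting them is the approach of [5, 6]. Recent nonparametric results use the sparsity of a Jacobian [7, 8]. Our distinguishing condition is the task analogue of the structural diversity of Zheng et al. [9], who use it to resolve an orthogonal ambiguity. Vanishing mixed derivatives identify additive and weakly interacting decoders [10, 11]. They also drive our estimator, although we never observe an individual task function.

**Proof techniques.** Lemma A.1 is related to the obstructions to smooth linear superposition of Vitushkin and Henkin [17]. Its algebraic step is the standard finiteness argument for a non-characteristic direction in $D$-module theory [18]. Counting faces in an exterior algebra is familiar from algebraic shifting [19]. For independent factors we use the uniqueness of monotone triangular transport [20]. The estimator combines vanishing polynomials of subspace arrangements [21] with the recovery of hidden coordinates from a Lie algebra of symmetries [22].

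## 4 Examples

### 4.1 Diverse tasks

**Logistic heads.** Let $f_t=\sigma(w\cdot z_S+b)$, where $\sigma$ is the logistic function and $(w,b)$ has any Lebesgue density given $S$. Assume $\mathbb Ee^{c\|z\|}<\infty$ for some $c>0$.

For (D1), suppose $\psi\in L^2(z_S)$ satisfies $\mathbb E[\psi\,\sigma(w\cdot z_S+b)]=0$ on a set of parameters of positive measure. This expression is analytic in $b$. It therefore vanishes for all $b$, for a set of $w$ of positive measure. Differentiate in $b$ and take Fourier transforms. The transform $\pi\omega/\sinh(\pi\omega)$ of $\sigma'$ has no real zeros, so $\mathbb E[\psi e^{\mathrm i w\cdot z_S}]=0$ for these $w$. The moment assumption makes this expression real analytic in $w$. It vanishes identically, and so $\psi=0$.

For (D2), the $w$ for which $w\cdot z_S$ is a.e. a function of $h$ form a linear subspace. If it has positive probability, it is all of $\mathbb R^S$.

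**Threshold tasks.** Let $y=\prod_{i\in S}\mathbf 1[z_i\le v_i]$, where $v$ has full support. These are continuous versions of the synthetic tasks in [1]. Here $\langle f_t,\psi\rangle$ is the continuous distribution function of a signed measure, evaluated at $v$. If it vanishes almost surely, then $\psi=0$, so (D1) holds.

### 4.2 Number of supports

Let $R=[d]$ and $m=\lceil\log_2(d+1)\rceil$. Give the factors distinct nonzero words in $\{0,1\}^m$, including all unit vectors. Let the $j$th support contain the factors whose $j$th bit is one. These supports are all maximal and distinguish the factors. Thus $m$ supports, with two examples per task, identify $d$ independent factors. Fewer supports cannot both cover and distinguish them. The condition of [1] needs at least $\sqrt{d/2}$ supports, since an ordered pair supplies only one intersection and one difference.

### 4.3 Role of the assumptions

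**Diversity.** Let $x=z\sim\mathcal N(0,I_3)$, and let the tasks be the three coordinates of $Wz$, where
$$W=\begin{pmatrix}1&2&0\\0&1&2\\2&0&1\end{pmatrix},\qquad W'=\begin{pmatrix}2&1&0\\0&2&1\\1&0&2\end{pmatrix}.$$
Since $WW^\top=W'W'^\top$, the matrix $W'^{-1}W$ is orthogonal. It is not a signed permutation. The independent factors $z'=W'^{-1}Wz$ give the same tasks, as $W'z'$, with the same supports $\{1,2\},\{2,3\},\{1,3\}$. Singleton intersections alone therefore do not ensure identifiability.

**Smoothness.** By Kolmogorov's theorem [23], there are continuous $h_1,\dots,h_{2d+1}$ such that every continuous function on $[0,1]^d$ is a sum $\sum_j\varphi_j(h_j)$ with continuous $\varphi_j$. For $\mathcal Z=(0,1)^d$, this encoder would be feasible in (1) at cost $2d+2$. If the supports are all pairs and $d\ge4$, that is less than the true cost. So smoothness cannot be replaced by continuity in (1).

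## 5 Conclusions

We showed that sparse, diverse tasks identify the factors of variation even when each task supplies only two labels. The maximal supports decide whether a bounded number of labels can suffice. With unlimited labels the smaller supports become usable too, and an entropy penalty selects the correct number of features.

**Limitations and future work:** Inputs have the same distribution in every task, and the factors are continuous. Assumption (D1) excludes families with finite dimensional span, such as linear regression heads. Propositions 2.1 and 2.2 concern global minimizers of counting objectives, and we do not analyze their $\ell_1$ relaxations. The converse is a worst-case statement and uses noisy labels. The rate in Proposition 2.4 is pointwise, and its constants may be large. We report no experiments.

## A Proof of Proposition 2.1

Write $V_S=\operatorname{span}\{dz_i:i\in S\}$ and $W_T(z)=\operatorname{span}\{dh_j(z):j\in T\}$. The proof has three steps:

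- First, sufficiency places each $V_S$ inside a single $W_T(z)$, at a dense set of points.
- Second, minimality turns these inclusions into a matching of factors with features.
- Third, the pointwise matching gives global disentanglement.

### Consequences of sufficiency

Let $\rho$ be the density of $\mu$. Let $P$ be a linear differential operator with smooth coefficients on an open set $U$, with formal adjoint $P^*$. For $\chi\in C_c^\infty(U)$, the function $\psi_\chi=P^*\chi/\rho$ is bounded. For smooth $F\in L^2(\mu)$ we have $\langle\psi_\chi,F\rangle=\int\chi\,PF\,dz$. Hence
$$PF=0\text{ on }U\iff F\perp\psi_\chi\ \text{ for all }\chi\in C_c^\infty(U).\tag{3}$$

A *residual* set contains a countable intersection of open dense sets. It is dense by Baire's theorem.

**Lemma A.1.** *If $L^2(z_S)\subseteq\mathcal H(h,\mathcal T)$, then for every $z$ in a residual set there is $T\in\mathcal T$ with $V_S\subseteq W_T(z)$.*

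*Proof.* For $L\ge0$, let $J_L(z)$ be the matrix with entries $\partial^b(h^a)(z)$. Its columns are indexed by $|b|\le L$. Its rows are indexed by the monomials $h^a$ of degree at most $L$ whose variables lie in one member of $\mathcal T$. By Taylor's formula, $c\in\ker J_L(z)$ if and only if
$$\sum_bc_b\,\partial^b[\varphi(h_T)](z)=0\quad\text{for all }T\in\mathcal T\text{ and all smooth }\varphi.$$
The rank of a continuous matrix function is locally constant on an open dense set. So the points where every $J_L$ and every $Dh_T$ has locally constant rank form a residual set. Fix such a point $z^0$.

Suppose the conclusion fails at $z^0$. A real vector space is not a finite union of proper subspaces, so some $\xi\in V_S$ lies in no $W_T(z^0)$. Choose affine coordinates $(s,v)$ centred at $z^0$, with $s=\xi\cdot(z-z^0)$. Note that $s$ is a function of $z_S$.

For each $T$, the kernel of $Dh_T$ is a smooth vector bundle near $z^0$, and $ds$ does not vanish on its fibre at $z^0$. It therefore has a local section $\partial_s-Y_T$, where $Y_T$ is a vector field involving only $v$-derivatives. Every smooth $F=\varphi(h_T)$ satisfies $\partial_sF=Y_TF$. By induction,
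$$\partial_s^mF=Y_{T,m}F,\qquad Y_{T,0}=1,\qquad Y_{T,m+1}=[\partial_s,Y_{T,m}]+Y_{T,m}Y_T.$$
The commutator only differentiates coefficients, so each $Y_{T,m}$ involves only $v$-derivatives.

Replace all coefficients by their Taylor series at $z^0$. The operators then belong to the ring $\mathcal D$ of differential operators in $v$ with coefficients in $\mathbb R[[s,v]]$. Filter $\mathcal D$ by order. Its associated graded ring is a polynomial ring over $\mathbb R[[s,v]]$, which is Noetherian, so $\mathcal D$ is left Noetherian.

Consider the vectors $(Y_{T,m})_{T\in\mathcal T}\in\mathcal D^{\mathcal T}$, for $m=0,1,\dots$. The increasing chain of left submodules that they generate stabilizes. Thus there are $n\ge1$ and $Q_0,\dots,Q_{n-1}\in\mathcal D$ such that
$$Y_{T,n}=\sum_{m<n}Q_mY_{T,m}\qquad\text{for all }T\in\mathcal T.$$
The formal operator $Q=\partial_s^n-\sum_{m<n}Q_m\partial_s^m$ annihilates the Taylor series of every smooth $\varphi(h_T)$. Each $Q_m$ commutes with multiplication by $s$, so $Q(s^n)$ has constant term $n!$.

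The constant term of $QF$ is a finite linear combination $\sum_{|b|\le L}c_b\,\partial^bF(z^0)$. We have shown that $c\in\ker J_L(z^0)$. By constancy of rank, $c$ extends to a smooth section $c(z)$ of $\ker J_L(z)$ on a neighbourhood $U$. The smooth operator $P=\sum_bc_b(z)\partial^b$ annihilates every smooth $\varphi(h_T)$ on $U$, while $P(s^n)(z^0)=n!$.

The functions $\varphi(h_T)$ with $\varphi$ smooth and bounded are dense in $L^2(h_T)$. By (3), every $\psi_\chi$ is therefore orthogonal to $\mathcal H(h,\mathcal T)$, and hence to $L^2(z_S)$. Apply (3) to $s^n$ times a cutoff in $z_S$ that equals one near $z^0_S$. This gives $P(s^n)(z^0)=0$, a contradiction. ∎

The pair $(z,\mathcal S)$ is feasible in (1). Indeed, for a.e. $x$, the function $K(x,\cdot)=\mathbb E_t[f_t(x)f_t]$ is a Bochner integral of elements of $\mathcal H(z,\mathcal S)$.

Now let $(h,\mathcal T)$ be any feasible pair, and let $\psi\perp\mathcal H(h,\mathcal T)$. Then
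$$\mathbb E_t\langle f_t,\psi\rangle^2=\iint K(x,x')\psi(x)\psi(x')\,d\mu\,d\mu=0.$$
For $S\in\mathcal F$, assumption (D1) gives $\mathbb E[\psi\mid z_S]=0$. Consequently
$$L^2(z_S)\subseteq\mathcal H(h,\mathcal T)\subseteq L^2(h_A)\qquad(S\in\mathcal F).\tag{4}$$
By Lemma A.1, at every $z$ in a dense set, each $V_S$ with $S\in\mathcal F$ lies in some $W_T(z)$ with $T\in\mathcal T$. Fix such a point.

### Consequences of minimality

For each $q\ge1$, the exterior products $\bigwedge_{i\in\tau}dz_i$ with $\tau\in\Delta(\mathcal S)$ and $|\tau|=q$ are linearly independent. Each lies in $\bigwedge^qW_T(z)$ for some $T$. Hence they all lie in the span of the products $\bigwedge_{j\in\tau'}dh_j(z)$ with $\tau'\in\Delta(\mathcal T)$ and $|\tau'|=q$.

So $\Delta(\mathcal T)$ has at least as many sets of each size as $\Delta(\mathcal S)$, and $(z,\mathcal S)$ is a minimizer. At any minimizer the counts agree for every $q$. Taking $q=1$ gives $|A|=|R|$.

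Since $V_R\subseteq W_A(z)$, the differentials $dh_j(z)$, $j\in A$, form a basis of $V_R$. Write $dz_i=\sum_{j\in A}C_{ij}\,dh_j(z)$ for $i\in R$. A nonzero term of $\det C$ gives a bijection $\pi_z:R\to A$ with $C_{i,\pi_z(i)}\ne0$ for all $i$. By uniqueness of expansion in a basis,
$$V_S\subseteq W_T(z)\ \Longrightarrow\ \pi_z(S)\subseteq T\qquad(S\subseteq R,\ T\subseteq A).\tag{5}$$

Thus $\pi_z$ maps $\Delta(\mathcal S)$ into $\Delta(\mathcal T)$, and onto it because their sizes agree. It therefore maps $\mathcal F$ onto the maximal members of $\mathcal T$. For $S\in\mathcal F$, maximality forces $T=\pi_z(S)$ in (5). Comparing dimensions gives $W_{\pi_z(S)}(z)=V_S$.

### From pointwise to global disentanglement

By (4), $z_R$ is a.e. a function of $h_A$. The next lemma, with $\mathcal C=\mathcal F$, completes the proof of Proposition 2.1.

**Lemma A.2.** *Let $\mathcal C$ and $\mathcal C'$ be families with unions $R$ and $A$. Suppose $z_R$ is a.e. a measurable function of $h_A$. Suppose also that, for each $z$ in a dense set, a bijection $\pi_z:R\to A$ maps $\mathcal C$ onto $\mathcal C'$ and satisfies $W_{\pi_z(S)}(z)=V_S$ for all $S\in\mathcal C$. Then the solution is disentangled in either of these cases:*

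*(a) $\mathcal C$ isolates the factors;*

*(b) $\mathcal C$ distinguishes the factors, the relevant factors are independent, and the solution is independent.*

*Proof.* Let $c(i)$ be the intersection of the members of $\mathcal C$ that contain $i$. On the dense set, $dh_{\pi_z(i)}(z)$ is a nonzero element of $V_{c(i)}$.

(a) Here $c(i)=\{i\}$. By continuity, $\partial_ih_j\,\partial_lh_j=0$ everywhere, for $j\in A$ and distinct $i,l\in[d]$.

Suppose $\partial_ih_j(z^0)=\gamma\ne0$. Near any point where $\partial_ih_j\neq0$, the other partial derivatives vanish, so $h_j$ is locally a function of $z_i$. The set where $\partial_ih_j=\gamma$ is therefore open and closed in the slice $\{z_i=z_i^0\}$, and so contains the whole slice. Slices in two different directions intersect. Hence at most one partial derivative of $h_j$ is not identically zero.

Taking $\pi=\pi_z$ at one point of the dense set, we obtain $h_{\pi(i)}=\kappa_i(z_i)$ everywhere. Since $z_R$ is a.e. a function of $h_A$, Fubini's theorem shows that each $\kappa_i$ is injective outside a null set.

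Suppose $\kappa_i(a)=\kappa_i(b)$ with $a<b$. The function $\kappa_i$ cannot be constant on $[a,b]$, so it takes every value in some open interval at least twice. By Sard's theorem, one of these values is regular. Then $\kappa_i$ maps two disjoint intervals diffeomorphically onto the same interval, contradicting injectivity outside a null set. So $\kappa_i$ is injective, and hence strictly monotone.

(b) For $T\in\mathcal C'$, the space $W_T(z)$ varies continuously, because the active differentials are linearly independent. On a dense set it takes only the finitely many values $V_S$. It is therefore constant on the connected set $\mathcal Z$. One bijection $\pi$ then works everywhere, and $h_{\pi(i)}$ depends only on $z_{c(i)}$.

If $l\in c(i)$ and $l\ne i$, then $c(l)\subseteq c(i)$. The inclusion is strict, since otherwise $i$ and $l$ would belong to the same members of $\mathcal C$. Order $R$ by increasing $|c(i)|$. The matrix $(\partial_lh_{\pi(i)})_{i,l\in R}$ is then triangular and invertible, so each $\partial_ih_{\pi(i)}$ has a constant nonzero sign. Changing the signs of features, assume it is positive.

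We proceed by induction along this order. Suppose the features before $\pi(i)$ are strictly monotone functions of their own factors. Then $h_{\pi(i)}$ is independent of the vector $w$ of earlier factors, and so is $z_i$. For a.e. $w$, the increasing map $z_i\mapsto h_{\pi(i)}(w,z_i)$ thus transports the law of $z_i$ to one fixed law $\nu$. Its value at $a$ is the quantile of $\nu$ at level $\mathbb P(z_i\le a)$, which is unique because $z_i$ has a positive density. This value does not depend on $w$. Continuity extends the conclusion to every $w$. ∎

## B Proof of Proposition 2.2

By (D2), $S_t$ is a.s. the smallest set $S$ with $f_t\in L^2(z_S)$. So $h=z$, $T_t=S_t$ is feasible, with value $\alpha k+\beta H(\bar p)$.

Take any feasible solution. Call $(S,T)$ a *used pair* if $\mathbb P(S_t=S,T_t=T)>0$. For a used pair, (D2) gives $L^2(z_S)\subseteq L^2(h_T)$. In particular, $z_R$ is a.e. a function of $h_A$. Lemma A.1 with $\mathcal T=\{T\}$ gives a dense set of points at which $V_S\subseteq W_T(z)$ for all used pairs. Fix such a point. Then $|T|\ge|S|$ for each used pair, so $\eta=\mathbb E|T_t|-k\ge0$.

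**Majorization of feature usage.** Let $J\subseteq[M]$ be nonempty. Choose $J'\subseteq R$ with $|J'|=\dim(W_J\cap V_R)\le|J|$, such that projection onto the coordinates in $J'$ is injective on $W_J\cap V_R$.

For a used pair, this projection embeds $V_S\cap W_J$ in $V_{S\cap J'}$. Also, $V_S/(V_S\cap W_J)$ embeds in $(W_T+W_J)/W_J$, which has dimension at most $|T\setminus J|$. Hence $|S|\le|S\cap J'|+|T\setminus J|$, or equivalently
$$|T\cap J|\le|T|-|S|+|S\cap J'|.$$
The set $J'$ does not depend on the pair, so taking expectations gives
$$\sum_{j\in J}u_j\le\eta+\sum_{i\in J'}p_i.$$

Sort $p$ decreasingly, and pad $u$ and $p$ with zeros to a common length. The vectors $u$ and $p+\eta e_1$ both sum to $k+\eta$, and the last inequality shows that the second majorizes the first. Entropy is strictly Schur-concave [24]: a majorized probability vector has at least as much entropy, with equality only for a rearrangement. Together with concavity, this gives
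$$H(\bar u)\ge H\Big(\frac{k\bar p+\eta e_1}{k+\eta}\Big)\ge\frac{k}{k+\eta}H(\bar p).$$
The objective is therefore at least
$$\alpha k+\beta H(\bar p)+\eta\Big(\alpha-\frac{\beta H(\bar p)}{k+\eta}\Big).$$
The last term is strictly positive when $\eta>0$. So the true solution is a minimizer.

**The case of equality.** At any minimizer, $\eta=0$ and $u$ is a rearrangement of $p$. Thus $|A|=|R|$, and $|T|=|S|$ for every used pair. The argument for (5) applies, and gives $\pi_z(S)=T$ and $W_T(z)=V_S$ for every used pair. Apply Lemma A.2 with $\mathcal C=\mathcal S$ and $\mathcal C'$ the family of sets $T$ occurring in used pairs. ∎

## C Proof of Proposition 2.3

Let $x\sim\mathcal N(0,I_d)$. The first model has factors $z=x$, and the second has factors $z'=\Phi x$ for an invertible matrix $\Phi$. Labels are Bernoulli with mean $f_t$. A *Gaussian head* is a logistic head with standard Gaussian parameters. Section 4.1 applies to these heads.

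**One example.** Let $\Phi$ rotate two relevant coordinates by $45^\circ$. In each model, use Gaussian heads in its own factors. By symmetry $\mathbb E_tf_t=1/2$, so in both models a single label is a fair coin independent of $x$.

**Choice of coordinates in the other cases.** Let $\mathcal C=\mathcal F$ in case (ii) and $\mathcal C=\mathcal S$ in case (iii). There are distinct $i,l\in R$ such that every member of $\mathcal C$ containing $i$ also contains $l$. Let $\Phi$ replace $z_i$ by $z_i+z_l$.

If $\mathcal C$ does not distinguish the factors, instead choose $i,l$ belonging to the same members, and let $\Phi$ rotate them by $45^\circ$. Then $z'$ also has independent coordinates. With either choice, $z'_S$ is an invertible linear function of $z_S$ for every $S\in\mathcal C$.

**Unlimited examples.** Use Gaussian heads in $z_S$. The same functions are logistic heads in $z'_S$, with nondegenerate Gaussian parameters. This proves (iii).

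**Finitely many examples.** Write $\lambda_S=\mathbb P(S_t=S)$ and $\gamma=\min_{S\in\mathcal S}\lambda_S/(2|\mathcal S|)$. Let $\nu$ be the uniform distribution on $[-1,1]^3$. For $\delta\in(0,1)$, the Riesz representation theorem gives a polynomial $\omega_\delta$ of degree at most $n$ such that
$$\int q\,\omega_\delta\,d\nu=q(0,\delta,0)-q(\delta,0,0)$$
for all polynomials $q$ of degree at most $n$. Its integral is zero, and it tends to zero uniformly on the cube as $\delta\to0$. Fix $\delta$ with $|\omega_\delta|\le\gamma$ on the cube.

For each $S\in\mathcal S\setminus\mathcal F$, define
$$m_S=\lambda_S\,\mathrm{Dirac}_{(\delta,0,0)}+(\gamma+\lambda_S\omega_\delta)\nu,\qquad m'_S=\lambda_S\,\mathrm{Dirac}_{(0,\delta,0)}+\gamma\nu.$$
These are nonnegative measures of mass $\lambda_S+\gamma$, and their moments agree up to degree $n$.

Choose $\bar S\in\mathcal F$ containing $S$. Draw independent Gaussian heads $a$ on $\mathbb R^S$ and $b$ on $\mathbb R^{\bar S}$, and set
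$$f_\theta=\frac12+\frac16\big(\theta_1a(z_S)+\theta_2a(z'_S)+\theta_3b(z_{\bar S})\big)\in[0,1].$$
Include these tasks with $\theta$ weighted by $m_S$ in the first model, and by $m'_S$ in the second.

In each model, the atom gives tasks with support exactly $S$ in that model's factors. The remaining mass $\gamma$ gives functions of $z_{\bar S}$, or equivalently of $z'_{\bar S}$. Almost surely these depend on every coordinate in $\bar S$. Indeed, for almost every $(a,b)$, the $\theta$ that remove a given coordinate form a subspace not containing $(0,0,1)$.

This uses less than half the probability of each maximal support. Fill the rest with Gaussian heads in the coordinates $z$, using the same functions in both models. Both models now have the prescribed support distribution, and these last heads ensure (D1).

It suffices to check (D2) for each component of the mixture. Section 4.1 covers the atoms and the filling heads. For the continuous component, the $\theta$ with $f_\theta\in L^2(h)$ form a subspace for fixed $(a,b)$. If this subspace has positive measure, it contains $(0,0,1)$, so $b(z_{\bar S})\in L^2(h)$. Fubini's theorem and Section 4.1 then give (D2).

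Finally, given $a,b,\theta$, the probability of labels $y_1,\dots,y_n$ at $x_1,\dots,x_n$ is
$$\prod_{j=1}^nf_\theta(x_j)^{y_j}\big(1-f_\theta(x_j)\big)^{1-y_j}.$$
This is a polynomial of degree at most $n$ in $\theta$, so its integrals against $m_S$ and $m_S'$ agree. The two $n$-example laws are equal. ∎

## D Proof of Proposition 2.4

**The kernel of $G$.** Let $x$ lie in the open dense set where the rank of $G$ is locally constant. Identify a vector $c$ with the functional $F\mapsto\sum_{|a|\le r}c_a\partial_x^aF(x)$. Differentiation under the expectation gives
$$c^\top G(x)c=\mathbb E_t\Big(\sum_ac_a\partial_x^af_t(x)\Big)^2.$$
We claim that
$$\ker G(x)=\operatorname{span}\{\partial_z^a|_x:\ |a|\le r,\ \operatorname{supp}a\notin\Delta(\mathcal S)\}.\tag{6}$$

Each functional on the right annihilates almost every task, so it lies in the kernel. Conversely, extend $c\in\ker G(x)$ to a smooth local section of $\ker G$. The resulting operator $P$ annihilates almost every task on a countable dense subset of a neighbourhood $U$, and hence on $U$ by continuity. By (3) and (D1), $P$ annihilates every bounded smooth function of $z_S$ on $U$, for each $S\in\mathcal F$.

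Expand $P$ at $x$ in the basis $\partial_z^a$. Apply it to cutoff versions of the monomials $(z-z(x))^a$ with $\operatorname{supp}a\in\Delta(\mathcal S)$. The corresponding coefficients vanish, which proves (6).

**Exact recovery.** By (6), the kernel of the first-order block of $G$ is spanned by the vectors $\partial_ig^*$ with $i\notin R$. The bases $(\partial_ig^*)$ and $(\nabla_xz_i)$ are dual. So the range of $\Pi$ has basis $\nabla_xz_i$, $i\in R$.

Write its elements as $\xi=\sum_{i\in R}\zeta_i\nabla_xz_i$. The symbol of $\partial/\partial z_i$ is $\xi\cdot\partial_ig^*$, which equals $\zeta_i$ for $i\in R$ and zero otherwise. By (6), on the range of $\Pi$,
$$I=\operatorname{span}\{\zeta^a:\ a\in\mathbb N^R,\ |a|=r,\ \operatorname{supp}a\notin\Delta(\mathcal S)\}.$$

In this basis, $D_B=\sum_{l,i}B_{li}\,\zeta_i\,\partial/\partial\zeta_l$. Diagonal matrices clearly preserve $I$. Conversely, let $B\in\mathfrak g$ and $i\ne l$. Choose $S\in\mathcal F$ containing $i$ but not $l$. Since $r>|S|$, there is a multi-index $a$ with support $S$ and $|a|=r-1$. Maximality of $S$ gives $\zeta_l\zeta^a\in I$.

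The coefficient of $\zeta_i\zeta^a$ in $D_B(\zeta_l\zeta^a)$ is $B_{li}$. This monomial has support $S\in\Delta(\mathcal S)$, so $B_{li}=0$. Hence $\mathfrak g$ consists exactly of the maps that are diagonal in the basis $(\nabla_xz_i)_{i\in R}$ and vanish on $\ker\Pi$. Its Gaussian element almost surely has $|R|$ distinct nonzero eigenvalues, with the required eigenlines.

**Sampling error.** We use the standard rate for local polynomial regression [25]. Suppose the responses are bounded, the design density on $\mathbb R^{D}$ is continuous and positive near a point, and the regression function is $C^m$ there. Then degree $m-1$ and bandwidth $N^{-1/(2m+D)}$ estimate derivatives of order $j<m$ at that point with error $O_P(N^{-(m-j)/(2m+D)})$.

Here $D=2d$, $j\le2r$, and $K$ is smooth. For $m$ large enough, $G(x)$ is therefore estimated with error $O_P(\delta_N)$, where $\delta_N=N^{-1/2+\varepsilon}$.

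Suppose any fixed matrix is estimated with error $O_P(\delta_N)$. Since $\delta_N=o(N^{-1/4})$, Weyl's inequality shows that thresholding recovers its rank with probability tending to one. Wedin's theorem then gives error $O_P(\delta_N)$ for the projectors onto its kernel and range [26].

This applies first to $\Pi$ and to the projector onto $\ker G(x)$. Next, $I$ is the range of a matrix whose entries are polynomials in these two projectors, so it applies to the projector $\Pi_I$ onto $I$. Finally, $\mathfrak g$ is the kernel of
$$B\mapsto\big(B-\Pi B\Pi,\ (1-\Pi_I)D_B\Pi_I\big),$$
so it applies to the projector onto $\mathfrak g$.

Condition on the Gaussian matrix. The nonzero eigenvalues of its exact projection are simple, and the eigenline of a simple eigenvalue is a locally Lipschitz function of the matrix. The returned lines thus have error $O_P(\delta_N)$ for almost every Gaussian draw, and therefore also unconditionally. ∎
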